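# Doubly-Unlinked Regression without Relinking: Minimax Rates and a Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doubly-unlinked regression, the responses have been separated both from their exposures and from the sites of a latent Gaussian field. Existing theory needs a single permutation repeated over many small blocks. We allow arbitrary permutations within blocks of any size, up to the whole sample, for a field of smoothness $H\in(0,1)$ observed at $n$ grid sites in $[0,1]^d$. When the exposure is integer valued, or its link is intact, we determine the minimax rate for the regression coefficient up to constants, for every block size and nugget variance. With all links lost and no nugget, the rate is $n^{-1/2}$ for $H<d/3$, $(n\log n)^{-1/2}$ for $H=d/3$, and $n^{-3H/(2d)}$ for $H>d/3$. The unordered responses alone can therefore outperform ordinary least squares on correctly paired data. Every sub-Gaussian exposure other than the Gaussian admits a root-$n$ estimator. For Gaussian exposures with an unknown nugget, consistency has a sharp threshold in the number $B$ of blocks, at $(\log B)^2=\frac d{2H}\log(1+1/\mathrm{SNR})\log n$. Whenever the blocks grow, only a vanishing fraction of the responses can be returned to their sites.

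## 1 Introduction

Anonymization and data integration can destroy the pairing between an outcome and its exposure. In spatial and temporal studies they can also destroy the record of where the outcome was measured. Burman, Choudhury and Dey (2026) described this double loss by the model
$$Y=\Pi_XX\beta+\Pi_SW+\epsilon, \tag{1}$$
where $W$ is a latent Gaussian field and $\Pi_X,\Pi_S$ are unknown permutation matrices. They asked whether $\beta$ can be learned when the permutations cannot, and whether dependence can be exploited after scrambling.

They gave sufficient conditions for recovery when one permutation is repeated in every block and the block size is fixed. They regarded the unrestricted model as intractable, and they listed permutations that vary between blocks as an open problem. Their signal-to-noise ratio is divided by the largest eigenvalue of the error covariance, so it tends to zero when a fixed domain is sampled densely.

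Other work on missing correspondence mostly assumes independent errors. Pananjady, Wainwright and Courtade (2018) found thresholds for permutation recovery, and Gong, Wu and Xu (2026) studied detection and estimation. A broken Gaussian sample of fixed correlation carries bounded information about that correlation (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). In agnostic learning from shuffled blocks, the number of blocks acts as the sample size (Chen, Gentile, Kaplan and Koren, 2026). Moment and deconvolution methods avoid matching by using knowledge of the error law (Abid, Poon and Zou, 2017; Azadkia and Balabdaoui, 2024). Durot and Mukherjee (2024) obtained rates faster than $n^{-1/2}$ when the errors vanish. In (1) the errors do not vanish, and their empirical distribution has a random, unknown limit.

We establish three main results for arbitrary permutations.

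First, we identify the information that survives the loss of the sites. One formula gives the minimax rate from fully linked to fully shuffled data, with no logarithmic gap. For an integer-valued exposure, such as a treatment indicator, losing the exposure link as well costs only a constant factor.

Second, we show that $\beta$ is root-$n$ estimable with no restriction on either permutation, for every sub-Gaussian exposure except the Gaussian.

Third, for the Gaussian exposure of Burman et al., we find the sharp trade-off between the signal-to-noise ratio and the number of blocks needed for consistency. We also prove that the sites cannot be recovered from large blocks at any signal strength.

Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the estimators, and Section 5 discusses what remains open. The proofs are in the Supplementary Material.

## 2 Background and Problem Setup

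**Notation.** The standard normal density is $\phi$, and $\mathrm i=\sqrt{-1}$. The letter $Z$, with or without indices, denotes independent standard normal variables. For a positive function $f$, put $J(f)=\int|\nabla f|^2/f$. Constants $c,C$, including those in $\asymp$, may depend on $d$, the laws of $W$ and $X$, and the parameter range. They do not depend on $n$, $B$, $\tau$ or the permutations.

**Formal Problem Setup.** The sites $s_1,\dots,s_n$ are the points of $2^{-N}\mathbb Z^d\cap[0,1)^d$, so $n=2^{dN}$. We observe $X$ and $Y$ in (1), where $W_i=W(s_i)$.

**Assumption 1.** The vectors $X,W,\epsilon$ are independent, and the following hold.

- The $X_i$ are iid with a fixed, known, nondegenerate sub-Gaussian law.
- $W$ is a centered stationary Gaussian field whose spectral density is $\asymp(1+|\xi|)^{-2H-d}$, with $0<H<1$.
- $\epsilon\sim\mathcal N(0,\tau^2I_n)$, where $\tau\in[0,1]$ may depend on $n$.

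This covers Matérn fields of smoothness $H$. The exponential kernel has $H=1/2$. We write $D=d/H>1$.

The parameter satisfies $\beta_-\le|\beta|\le\beta_+$ for fixed $0<\beta_-<\beta_+$. If $X_1$ is symmetric about its mean, then $\beta X_1$ and $-\beta X_1$ have the same law up to translation, and we take $\beta>0$.

**Block Permutation Structure.** Divide the domain into $B=2^{dN_0}$ dyadic cubes, each containing $K=n/B$ sites. Let $\mathcal P$ be the group of all $(K!)^B$ permutations that preserve every block. The matrices $\Pi_X,\Pi_S$ are arbitrary elements of $\mathcal P$, and $B$ may depend on $n$ in any way. The case $K=1$ is ordinary spatial regression, and $K=n$ is the unrestricted model.

## 3 Theoretical Guarantees

**Effective Information.** Define
$$r=\max(n^{-H/d},\tau),\qquad R_0=B^{-H/d},\qquad R=\max(R_0,\tau).$$
The error $W+\epsilon$ varies on the scale $r$ between neighboring sites and on the scale $R$ across a block. Put
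$$\mathcal I=\frac n{R^2}\sum_{k=1}^{\lceil R/r\rceil}k^{2-d/H}. \tag{2}$$

**Rates for Recovery.** In the next two theorems, suprema are over $\beta$ and $\Pi_X,\Pi_S\in\mathcal P$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Every estimator, even one that knows $\Pi_X$, $\tau$ and the covariance of $W$, satisfies*
$$\sup\mathbb P\big(|\hat\beta-\beta|\ge c\,\mathcal I^{-1/2}\big)\ge1/3.$$

*(b) Suppose that $X_1$ is integer valued, or that $\Pi_X$ is known. For every $\delta>0$ there are an estimator and a constant $C_\delta$ such that*
$$\limsup_{n\to\infty}\,\sup\mathbb P\big(|\hat\beta-\beta|>C_\delta\,\mathcal I^{-1/2}\big)\le\delta.$$
*In the integer-valued case, the only data used are the unordered responses of each block.*

When $\tau\le n^{-H/d}$, the minimax rates are as follows.

| | Fully linked, $K=1$ | Fully shuffled, $K=n$ |
|---|---|---|
| $H<d/3$ | $n^{-1/2-H/d}$ | $n^{-1/2}$ |
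| $H=d/3$ | $n^{-5/6}$ | $(n\log n)^{-1/2}$ |
| $H>d/3$ | $n^{-1/2-H/d}$ | $n^{-3H/(2d)}$ |

For example, take a randomized binary treatment and Ornstein–Uhlenbeck errors on $[0,1]$, and discard all times and treatment labels. The effect can still be estimated at rate $n^{-3/4}$. The difference of means, which needs the labels, has rate $n^{-1/2}$. At the other extreme, a fixed nugget $\tau>0$ gives $\mathcal I\asymp n$ for every block size.

The form of (2) can be understood through the distribution of field values in a block. Its Fourier transform has squared modulus of order $k^{-d/H}$ at frequency $k/R$. Sensitivity to a shift contributes the factor $(k/R)^2$. Part (a) says that no procedure can gain from frequencies beyond $1/r$.

**Theorem 2.** *Let Assumption 1 hold with $X_1$ not Gaussian. There is an estimator, depending only on the law of $X_1$ and the $n$ unordered responses, such that*
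$$\lim_{C\to\infty}\limsup_{n\to\infty}\,\sup_{\tau\in[0,1]}\,\sup\mathbb P\big(|\hat\beta-\beta|>Cn^{-1/2}\big)=0.$$

By Theorem 1(a), this rate is optimal if $\tau$ is bounded away from zero, or if $K=n$ and $H<d/3$.

**Signal-to-Noise Threshold.** A Gaussian exposure cannot be told apart from the nugget in the responses alone, so the blocks become essential.

**Theorem 3.** *Let Assumption 1 hold with $X_1\sim\mathcal N(0,1)$. Let $(\beta,\tau)$ be unknown in $[\beta_-,\beta_+]\times[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+\le1$, and let both permutations be unknown. Put*
$$\mathrm{SNR}=\frac{\beta_-^2}{\tau_+^2},\qquad \Theta_*=\frac d{2H}\log\Big(1+\frac1{\mathrm{SNR}}\Big).$$

*(a) If $\liminf(\log B)^2/\log n>\Theta_*$, then a uniformly consistent estimator of $\beta$ exists.*

*(b) If $\limsup(\log B)^2/\log n<\Theta_*$, then none exists, even if the covariance of $W$ is known.*

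Without the latent field, regression on block means is consistent as soon as $B\to\infty$. The field raises the requirement to $B=\exp\{(1+o(1))\sqrt{\Theta_*\log n}\}$, which is still smaller than every power of $n$.

**Limits of Permutation Recovery.** None of these guarantees depends on relinking the data.

**Theorem 4.** *Let Assumption 1 hold and let $\Pi_S$ be uniform on $\mathcal P$. For any rule that assigns a site to each response, even one that knows $\beta$ and $\Pi_X$, the expected fraction of correct assignments is at most $CK^{H/d-1}\sqrt{\log 2K}$.*

## 4 Estimation without Permutation Recovery

**Pilot Estimator.** Put $M(z)=\mathbb Ee^{zX_1}$ and $F(z)=n^{-1}\sum_je^{zY_j}$ for $z\in\mathbb C$. Then
$$\mathbb E[F(z)\mid W]=M(\beta z)\,e^{\tau^2z^2/2}\,n^{-1}\sum_je^{zW_j}. \tag{3}$$
Whatever the field is, the right side vanishes at the zeros of $M(\beta\,\cdot)$. Separating convolution factors by their zeros is an old idea in blind deconvolution (Lane and Bates, 1987). Identification through non-Gaussianity goes back to Reiersøl (1950).

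Let $X_1$ be non-Gaussian. Choose a zero $z_0$ of $M$ of smallest modulus, with $\operatorname{Im}z_0>0$, and let $m$ be its multiplicity. If $X_1$ is asymmetric, also choose a zero $z_1$ whose multiplicity differs from that of $-z_1$. Section S2.1 shows that these zeros exist.

**Algorithm 1.**

1. Let $\tilde t=\inf\{t\ge0:\min_\pm|F(\pm tz_0)|\le n^{-1/4}\}$.
2. If $X_1$ is asymmetric, count the zeros of $F$ within $1/\log n$ of $\tilde tz_1$, with multiplicity. Change the sign of $\tilde t$ if the count differs from the multiplicity of $z_1$.
3. Let $\hat t_0$ minimize $|F^{(m-1)}(tz_0)|$ over real $t$ with $|t-\tilde t|\le1/\log n$. Return $1/\hat t_0$.

If a step is undefined, return an arbitrary value.

**Refinement.** For a frequency $\Lambda\ge1$, set
$$\lambda=\lceil\min(\Lambda,1/R)\rceil,\qquad L=\lceil\Lambda R\rceil,\qquad \Sigma_L=\sum_{k=1}^Lk^{2-D}.$$
Then $\Lambda\le\lambda L\le4\Lambda$. There are two cases.

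- *Integer exposure.* The zeros of $M$ are $2\pi\mathrm i$-periodic. Put $y_k=z_0+2\pi\mathrm i\lambda k$ and $g_{jk}(t)=Y_j^{m-1}e^{ty_kY_j}$. The target is $t_*=1/\beta$, and $\hat t_0$ comes from Algorithm 1.
- *Known $\Pi_X$.* Pair the exposures with the responses. Put $y_k=2\pi\mathrm i\lambda k$ and $g_{jk}(t)=(X_j-\mathbb EX_1)e^{y_k(Y_j+tX_j)}$. The target is $t_*=-\beta$, and $\hat t_0$ is minus the least squares slope, fitted with an intercept.

In both cases define, summing over blocks $b$,
$$Q_\Lambda(t)=\sum_b\sum_{k=1}^L\frac1{K^2}\sum_{i\ne j\in b}g_{ik}(t)\overline{g_{jk}(t)}.$$

**Algorithm 2.** Take the constants $c_*,K_*$ of Proposition 3.

1. If $K<K_*$, merge blocks into the smallest dyadic cubes with at least $K_*$ sites.
2. If $c_*/r<1$, keep $\hat t_0$. Otherwise, for $j=1,2,3$, put $\Lambda_j=(c_*/r)^{j/3}$ and let $\hat t_j$ minimize $Q_{\Lambda_j}$ over $|t-\hat t_{j-1}|\le1/(\Lambda_j\log n)$.
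3. Return the value of $\beta$ that corresponds to the last iterate.

The refinement consists of three one-dimensional minimizations. Each evaluation of $Q_\Lambda$ takes $O(nL)$ operations.

**Gaussian Exposures.** Define Hermite polynomials by $e^{ty-vt^2/2}=\sum_k\mathrm{He}_k(y;v)t^k/k!$. Group the blocks into adjacent pairs $(b,b')$, and let $\hat\mu,\hat v$ be the sample mean and variance of the responses in $b'$. With $k$ as chosen in Section S2.3, set
$$T_b=\frac1{K\,k!}\sum_{i\in b}\mathrm{He}_k(X_i;1)\sum_{j\in b}\mathrm{He}_k(Y_j-\hat\mu;\hat v),\qquad \hat\beta=\Big|\frac2B\sum_{(b,b')}T_b\Big|^{1/k}. \tag{4}$$

## 5 Discussion

Shuffling removes the arrangement of a field but preserves the fine structure of its values. When $H>d/3$ and the nugget is small, that structure supports estimation faster than root-$n$. The law of the exposure decides whether the exposure link matters. For integer-valued exposures its loss leaves the rate unchanged, while for Gaussian exposures it can destroy consistency.

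Several questions remain open. For non-Gaussian exposures that are not integer valued, with both links lost and $\mathcal I\gg n$, we only place the rate between $\mathcal I^{-1/2}$ and $n^{-1/2}$. We have not determined the rate above the threshold in Theorem 3. Algorithm 2 is tuned using $H$, $\tau$ and the confidence level. The proofs assume a scalar exposure, a regular grid and $H<1$. Finally, Theorem 4 concerns exact identification of sites and is not a general privacy guarantee.

## References

Abid, A., Poon, A. and Zou, J. (2017). Linear regression with shuffled labels. arXiv:1705.01342.

Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. *J. Mach. Learn. Res.* 25.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

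Burman, A., Choudhury, S. and Dey, D. (2026). Doubly-unlinked regression for dependent data. arXiv:2603.19506.

Chen, A., Gentile, C., Kaplan, H. and Koren, T. (2026). Supervised learning with hidden correspondences. arXiv:2612.02241.

DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* 8.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

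Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A* 4.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2018). Linear regression with shuffled data: statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

---

# SUPPLEMENTARY MATERIAL

Write $U=W+\epsilon$. Our estimators are symmetric within blocks, and $X$ and $\epsilon$ have iid coordinates. When analyzing an estimator, we may therefore relabel so that $Y_j=\beta X_j+U_j$.

Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{a\in\mathbb Z^d}\chi(s-a)^2=1$. By Lemma 1 in Section S3, on the sites we may write
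$$W=V+\sum_{p\ge0}W^{[p]},\qquad W^{[p]}(s)=c_02^{-pH}\sum_aZ_{p,a}\,\chi(2^ps-a), \tag{5}$$
where $0<c_0\le1$ and $V$ is an independent centered Gaussian vector. Layer $p$ has constant variance $c_0^22^{-2pH}$ and dependence range $O(2^{-p})$. Its values on $2^{-p}\mathbb Z^d$ are independent.

For $N_0<p\le N$, a *$p$-cell* is a dyadic cube $e$ of side $2^{1-p}$. It contains the support of the bump $\chi_e$ of layer $p$ centered at its midpoint. The average of $\chi_e^2$ over its sites is $2^{-d}$. Separating these bumps gives
$$W=W^\circ+c_02^{-pH}\sum_eZ_e\chi_e. \tag{6}$$

Assumption 1 gives $\mathbb E(W(s)-W(s'))^2\le C|s-s'|^{2H}$. By Dudley's bound, the oscillation over a cube of side $\ell$ satisfies
$$\mathbb E\operatorname{osc}W\le C\ell^H. \tag{7}$$
By Jensen's inequality, both bounds also hold for $W^\circ$ and for the partial sums in (5).

## S1 Propositions Used in Theorems

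The first proposition is equivalent, by Tweedie's formula, to a comparison of the separable and permutation-invariant oracles in compound decision theory (Greenshtein and Ritov, 2009). Liang and Han (2025) bound that gap by $O(h\log^{3/2}K)$ for means in $[-h,h]$. To avoid the logarithm, we need a bound that depends on the configuration of the means.

**Proposition 1.** *Fix $v\in\mathbb R^K$ and put $\xi_i=v_i+Z_i$. Let $f$ be the density of $\tilde\xi=(\xi_{\pi(j)})_{j\le K}$, where $\pi$ is a uniform permutation. With $S(u)=\sum_i\phi(u-v_i)$,*
$$J(f)\le J(S)+C\int\frac{\sum_i(1+|u-v_i|^3)\phi(u-v_i)}{1+S(u)}\,du.$$

*Proof.* The score is $\partial_j\log f(\tilde\xi)=-\mathbb E[Z_{\pi(j)}\mid\tilde\xi]$. We add a control variate that is antisymmetric under transpositions, as in Stein's method of exchangeable pairs.

Let $w_k(u)=\phi(u-v_k)/S(u)$ and $\Delta_{ik}(u)=1+|u-v_i|+|u-v_k|$. Let $q_{ik}(u,\cdot)$ be the uniform density on the interval $u\pm1/\Delta_{ik}(u)$. Define
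$$a_{ik}=\mathbf 1\{S(\xi_i)\ge1\}\,w_k(\xi_i)(v_i-v_k)\frac{q_{ik}(\xi_i,\xi_k)}{\phi(\xi_k-v_k)},\qquad T_i=Z_i+\sum_{k\ne i}a_{ik}.$$
Hold $\tilde\xi$ fixed. The product of $a_{\pi(j)\pi(l)}$ with the posterior weight $\prod_h\phi(\tilde\xi_h-v_{\pi(h)})$ changes sign when $\pi(j)$ and $\pi(l)$ are exchanged. Hence $\mathbb E[T_{\pi(j)}\mid\tilde\xi]=\mathbb E[Z_{\pi(j)}\mid\tilde\xi]$, and so $J(f)\le\sum_i\mathbb ET_i^2$.

Condition on $\xi_i=u$ with $S(u)\ge1$. The $a_{ik}$ are then independent, and the mean of $T_i$ is
$$u-v_i+\sum_kw_k(u)(v_i-v_k)=-S'(u)/S(u).$$
On the support of $q_{ik}(u,\cdot)$ we have $\phi(\cdot-v_k)\ge e^{-3/2}\phi(u-v_k)$. The conditional variance of $T_i$ is therefore at most $CS(u)^{-1}\sum_kw_k\Delta_{ik}^3$. Multiplying by $\phi(u-v_i)$ and summing over $i$, the contribution at $u$ is at most
$$\frac{S'^2}S+C\sum_{i,k}w_iw_k\Delta_{ik}^3\le\frac{S'^2}S+C\sum_iw_i(1+|u-v_i|^3).$$
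Where $S(u)<1$, the contribution is $\sum_i(u-v_i)^2\phi(u-v_i)$. Integrating over $u$ proves the claim. ∎

**Proposition 2.** *If $f$ is the density of $\Pi U$, with $\Pi$ uniform on $\mathcal P$, then $J(f)\le C\mathcal I$.*

*Proof.* Put
$$V^{(p)}=V+\sum_{l<p}W^{[l]},\qquad \sigma_p^2=\tau^2+\sum_{l\ge p}c_0^22^{-2lH}.$$
Given $V^{(N)}$, the vector $U$ is $\mathcal N(V^{(N)},\sigma_N^2I_n)$. By convexity, $J(f)$ is at most the expected sum over blocks of the conditional informations. Fix one block.

Let $p_*$ be the largest $p\in[N_0,N]$ with $2^{-pH}\ge\tau$, or $p_*=N_0$ if there is none. Then
$$\sigma_p\asymp R\,2^{-(p-N_0)H}\quad(N_0\le p\le p_*),\qquad \sigma_{p_*}\asymp\sigma_N\asymp r.$$
Put $n_p=n2^{-d\min(p,p_*)}$. For $y\in\mathbb R$ and $z_i=(y-V_i^{(p)})/\sigma_p$, define the following, with sums over the block:
$$S_p(y)=\sum_i\phi(z_i),\qquad f_p=S_p/\sigma_p,\qquad A_p(y)=\frac{\sum_i(1+|z_i|^q)\phi(z_i)}{n_p+S_p(y)}.$$
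The constant $q\ge3$ is chosen below.

We pass from level $N_0$ to level $N$ in steps $p\to p'$. Take $p'=p+1$ for $p<p_*$, and $p'=N$ for $p=p_*$. In each step, the increment at a site is independent of the collection of increments outside a set of at most $Cn_p$ sites. The ratio $\theta=\sigma_{p'}/\sigma_p$ lies in $[c,1]$, and $\theta\le\theta_0<1$ when $p<p_*$.

Write $\mathbb E_p$ for expectation given $V^{(p)}$, and $z_i'$ for $z_i$ at level $p'$. Gaussian conditioning gives
$$\mathbb E_p[h(z_i')\phi(z_i')]=\theta\,\phi(z_i)\,\mathbb Eh\big(\theta z_i+\sqrt{1-\theta^2}\,Z\big). \tag{8}$$

**Step 1: $\mathbb E\int A_p\le CR$ at every level used.** At level $N_0$ this holds because $n_{N_0}=K$. For $p<p_*$ we have
$$\mathbb E\big|\theta z+\sqrt{1-\theta^2}Z\big|^q\le\theta_0^{q/2}|z|^q+C_q.$$
Lemma 2 and (8) therefore give
$$\mathbb E_pA_{p'}\le C_1\theta_0^{q/2}A_p+C_q\frac{S_p}{n_p+S_p},$$
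where $C_1$ does not depend on $q$. Fix $q$ with $C_1\theta_0^{q/2}\le1/2$. Gaussian tails give
$$\int\frac{S_p}{n_p+S_p}\,dy\le\operatorname{osc}V^{(p)}+C\sigma_p\sqrt{1+\log(K/n_p)}.$$
The right side has expectation at most $CR$, by (7) and $K/n_p=2^{(p-N_0)d}$. Induction proves the claim up to level $p_*$. In the last step the same argument gives $\mathbb E_{p_*}A_N\le CA_{p_*}$.

**Step 2: growth of the information.** Put
$$\bar z=\frac{\sum_iz_i\phi(z_i)}{S_p},\qquad u=\sum_i(z_i'-\theta\bar z)\phi(z_i'),\qquad T=\sum_i(z_i'-\theta\bar z)^2\phi(z_i').$$
By (8), $\mathbb E_pf_{p'}=f_p$, $\mathbb E_pu=0$, and $\mathbb E_pT\le\sum_i(1+z_i^2)\phi(z_i)$. Also $f_{p'}'=(f_p'/f_p)f_{p'}-u/\sigma_{p'}^2$. Hence
$$\mathbb E_p\frac{(f_{p'}')^2}{f_{p'}}=\frac{(f_p')^2}{f_p}+\sigma_{p'}^{-3}\,\mathbb E_p\frac{u^2}{S_{p'}}.$$
Cauchy–Schwarz gives $u^2/S_{p'}\le T$, and local dependence gives $\mathbb E_pu^2\le Cn_p\mathbb E_pT$.

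If $S_p\le n_p$, use the first of these bounds. Otherwise use the second on $\{S_{p'}\ge\theta S_p/2\}$, and use the first together with Lemma 2 on the complement. In both cases,
$$\mathbb E_p\frac{u^2}{S_{p'}}\le\frac{Cn_p}{n_p+S_p}\,\mathbb E_pT\le Cn_pA_p.$$
Step 1 now yields $\mathbb EJ(f_{p'})\le\mathbb EJ(f_p)+Cn_pR/\sigma_p^3$.

**Step 3: summation.** Convexity gives $J(f_{N_0})\le K/\sigma_{N_0}^2$. By Proposition 1, rescaled, the conditional information of the block is at most $J(f_N)+Cn_N\sigma_N^{-3}\int A_N$. Its expectation is therefore at most
$$\frac{CK}{R^2}+C\sum_{p=N_0}^{p_*}\frac{n_pR}{\sigma_p^3}\asymp\frac K{R^2}\sum_{j=0}^{p_*-N_0}2^{j(3H-d)}\asymp\frac K{R^2}\,\Sigma_{\lceil R/r\rceil}.$$
The last step uses $2^{(p_*-N_0)H}\asymp R/r$. Sum over the $B$ blocks. ∎

**Proposition 3.** *For every $\delta>0$ there are $c_*\in(0,1)$, $K_*$ and $C_\delta$ with the following property. Suppose that $K\ge K_*$, $1\le\Lambda\le c_*/r$, and $n$ is large. Then $L^D\le K$. Moreover, with probability at least $1-\delta$, every $t$ with $|t-t_*|\le2/(\Lambda\log n)$ and $Q_\Lambda(t)\le Q_\Lambda(t_*)$ satisfies*
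$$|t-t_*|\le C_\delta(n\lambda^2\Sigma_L)^{-1/2}.$$

*Proof.* Since $R/r\le K^{1/D}$, the quantity $\varepsilon=L^D/K$ is at most $(K_*^{-1/D}+c_*)^D$. We can thus make it as small as we wish. If $L\ge2$, then $R>r$, so $R=R_0$ and $\lambda\ge1/R_0$. Lemma 3 therefore applies whenever $|\omega|\asymp\lambda$.

Both cases of Section 4 have the form
$$g_{jk}(t)=a_j\,e^{\mathrm i\omega kU_j}\,e^{(t-t_*)y_kT_j},\qquad \mathbb E[a_j\mid U]=0,\qquad \mathbb E[a_jT_j\mid U]=\kappa e^{\zeta_0U_j}.$$

- For integer exposure, take $\zeta_0=z_0/\beta$, $\omega=2\pi\lambda/\beta$, $T_j=Y_j$, $a_j=Y_j^{m-1}e^{\zeta_0Y_j}$ and $\kappa=\beta^mM^{(m)}(z_0)$. The conditional means follow by differentiating $M(\beta z)e^{zU_j}$ at $\zeta_0$.
- For known $\Pi_X$, take $\zeta_0=0$, $\omega=2\pi\lambda$, $T_j=X_j$, $a_j=X_j-\mathbb EX_1$ and $\kappa=\operatorname{Var}X_1$.

Given $U$, the pairs $(a_j,T_j)$ are independent. The conditional second moments of $a_j$ and $a_jT_j$ are at most $w_j=C\cosh(CU_j)$. Also $|y_k|\asymp\lambda k$. Put $\Gamma=B\lambda^2\Sigma_L$.

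**Step 1: the first derivative.** With $\Psi(u)=\sum_{k\le L}y_ke^{\mathrm i\omega ku}$,
$$Q_\Lambda'(t_*)=2\operatorname{Re}\sum_bK^{-2}\sum_{i\ne j\in b}a_iT_i\,\bar a_j\,\Psi(U_i-U_j).$$
Given $U$, the block terms are independent and centered. Split $a_iT_i$ into its conditional mean and a centered part. The second moment of one block term is then at most
$$\frac C{K^4}\sum_j\mathbb E\,w_j\Big|\sum_{i\ne j}e^{\zeta_0U_i}\Psi(U_i-U_j)\Big|^2+\frac C{K^4}\sum_{i\ne j}\mathbb E\,w_iw_j|\Psi(U_i-U_j)|^2.$$
Expand the squares and apply Lemma 3. This gives the bound
$$\frac{C\lambda^2}K\sum_{k,l\le L}\frac{kl}{\max(k,l)^D\,(1+\min(k,l,|k-l|))^D}+\frac{C\lambda^2}{K^2}\sum_{k,l\le L}\frac{kl}{(1+|k-l|)^D}.$$
Since $D>1$, the two sums are $O(\Sigma_L)$ and $O(L^3)$. Moreover $L^3/K\le L^{3-D}\le C\Sigma_L$. Thus
$$\mathbb E\,Q_\Lambda'(t_*)^2\le C\Gamma/K. \tag{9}$$

**Step 2: the second derivative.** Define the entire function $G_{bk}(x)=K^{-1}\sum_{j\in b}a_je^{\mathrm i\omega kU_j}e^{xT_j}$. Then
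$$Q_\Lambda(t)=\sum_{b,k}\big|G_{bk}((t-t_*)y_k)\big|^2-\frac L{K^2}\sum_{j=1}^n|a_j|^2e^{2(t-t_*)T_j\operatorname{Re}y_1}. \tag{10}$$
In the integer case, $G_{bk}(x)$ is the $(m-1)$th derivative of $K^{-1}\sum_{j\in b}e^{zY_j}$ at $z=\zeta_0+\mathrm i\omega k+x$. In either case, Lemma 3 with $k_3=0$, followed by Cauchy's formula, gives
$$\mathbb E\sup_{|x|\le1}|G_{bk}^{(l)}(x)|^2\le Ck^{-D},\qquad 0\le l\le3. \tag{11}$$

Put $\zeta_k=\zeta_0+\mathrm i\omega k$ and $\Phi_b(\zeta)=K^{-1}\sum_{j\in b}e^{\zeta W_j}$. Independence given $W$ yields
$$\mathbb E|G_{bk}(0)|^2+\mathbb E\big|G_{bk}'(0)-\kappa e^{\tau^2\zeta_k^2/2}\Phi_b(\zeta_k)\big|^2\le C/K\le C\varepsilon k^{-D}. \tag{12}$$
We have $\tau|\zeta_k|\le C$, $R_0|\zeta_k|\le Ck$, and $|\zeta_k|\le Cc_*n^{H/d}$. By Lemma 4 and (12), there is $\eta=\eta(\delta)>0$ such that, for all small enough $c_*$ and $\varepsilon$,
$$\mathbb P\big(|G_{bk}'(0)|\le\eta k^{-D/2}\big)\le\delta/8.$$
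Apply Markov's inequality to the total weight $k^{2-D}$ of the exceptional pairs $(b,k)$. With probability at least $1-\delta/4$,
$$2\sum_{b,k}|y_k|^2|G_{bk}'(0)|^2\ge c\eta^2\Gamma. \tag{13}$$

On $|t-t_*|\le2/(\Lambda\log n)$, the function $Q_\Lambda''(t)$ differs from the left side of (13) by three terms. Their expected suprema are bounded as follows.

- The term $2\operatorname{Re}\sum_{b,k}y_k^2G_{bk}''(0)\overline{G_{bk}(0)}$ contributes at most $C\sqrt\varepsilon\,\Gamma$, by (11) and (12).
- The variation over the interval of the second derivative of the first sum in (10) contributes at most $C\Gamma/\log n$, by (11) and $|y_k|\le C\Lambda$.
- The second derivative of the last term in (10) contributes at most $CBL/K\le C\varepsilon\Gamma$.

Take $\varepsilon$ small and $n$ large. With probability at least $1-\delta/2$, we then have $Q_\Lambda''\ge c\eta^2\Gamma/2$ on the whole interval. On that event, $Q_\Lambda(t)\le Q_\Lambda(t_*)$ implies $|t-t_*|\le C|Q_\Lambda'(t_*)|/(\eta^2\Gamma)$. The claim follows from (9), because $K\Gamma=n\lambda^2\Sigma_L$. ∎

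The next proposition shows that the field hides all symmetric statistics of low degree. For an integer partition $\alpha$ with at most $K$ parts, let $\mathcal H_\alpha$ be the normalized symmetrization of the product of Hermite polynomials with degrees $\alpha$. These functions form an orthonormal basis of the symmetric part of $L^2(\mathcal N(0,I_K))$.

**Proposition 4.** *Suppose $\log B\asymp\sqrt{\log n}$. Fix $\varepsilon\in(0,1)$ and put*
$$k=\Big\lfloor\frac{(1-\varepsilon)\log K}{2\log(1/R_0)}\Big\rfloor.$$
*Let $G\sim\mathcal N(0,I_n)$ be independent of (5), and let $\mathcal Y_b$ be the multiset $\{G_i+W_i:i\in b\}$. There is a $\sigma$-field $\mathcal F$, determined by the variables in (5), given which the blocks of $W$ are independent. With probability tending to one, for all $b$ and $1\le|\alpha|\le k$,*
$$\mathbb E\big[\,\mathbb E[\mathcal H_\alpha(G_b)\mid\mathcal Y_b,\mathcal F]^2\mid\mathcal F\big]\le n^{-c},\qquad c=c(\varepsilon)>0.$$

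*Proof.* Put $k'=\lceil2\log K/\log(1/R_0)\rceil=O(\sqrt{\log n})$. Both $k'!$ and $(\log n)^{k'}$ are $n^{o(1)}$. Use (6) with the smallest $p$ for which $\nu=2^{(p-N_0)H}\ge\exp\{(\log n)^{2/3}\}$. Then $2^p=n^{o(1)}$.

**Step 1: conditioning.** With probability tending to one, the following hold in every block.

(i) The oscillation of $W^\circ$ is at most $R_0\log n$ on the block and at most $2^{-pH}\log n$ on each $p$-cell.

(ii) There are $k'$ sites at which the values of $W^\circ$ are separated by at least $R_0/\log^2n$.

Property (i) follows from a Gaussian union bound. For (ii), take a layer $p'<p$ with $2^{(p'-N_0)H}\asymp\log n$. It is part of $W^\circ$. It has independent values, of standard deviation $\asymp R_0/\log n$, at no fewer than $c\log n$ sites of the block. Condition on the other terms of (5) and reveal these values in turn. Keep a site if its value of $W^\circ$ is separated from those already kept. Until $k'$ sites are kept, each rejection has probability at most $Ck'/\log n\le1/2$. So (ii) fails with probability at most $n^{-c}=o(1/B)$.

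Choose the $k'$ sites measurably from $W^\circ$. By (i), they lie in distinct cells $e_1,\dots,e_{k'}$. Let $\mathcal F$ reveal $W^\circ$ and all $Z_e$ outside the chosen cells.

From now on, condition on $\mathcal F$ and fix a block. Subtract from $W$ the value of $W^\circ$ at one site of the block, and call the result $w\in\mathbb R^K$. It is an affine function of the standard normal vector $\xi=(Z_{e_a})_{a\le k'}$. When $\|\xi\|_\infty\le\log n$, we have $\|w\|_\infty\le R_1:=2R_0\log n$.

**Step 2: reduction to one differential operator.** By Hölder's inequality, $\|g\|_2^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$, and hypercontractivity gives $\|\mathcal H_\alpha\|_4\le3^{k/2}$. It therefore suffices to prove
$$|\mathbb E\,\mathcal H_\alpha(G_b)f(G_b+w)|\le n^{-c}$$
for every symmetric $f$ with $|f|\le1$.

Let $u_0(x)=\mathbb Ef(G_b+x)$. This function is symmetric and entire. Bessel's inequality gives $\|\nabla^lu_0(x)\|_{\rm HS}\le\sqrt{l!}$ for all real $x$. If $\alpha$ has $q$ parts, then
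$$\mathbb E\,\mathcal H_\alpha(G_b)f(G_b+x)=C_\alpha\sum_{i_1,\dots,i_q\ \rm distinct}\partial_{i_1}^{\alpha_1}\cdots\partial_{i_q}^{\alpha_q}u_0(x),\qquad 0<C_\alpha\le2K^{-q/2}.$$
Put $\mathcal D_j=K^{-1/2}\sum_i\partial_i^j$. By inclusion–exclusion, the operator on the right is a combination of products of the $\mathcal D_j$ of total order $|\alpha|$. The absolute values of its coefficients sum to at most $2q!$.

It thus suffices to show $|\mathbb E\,\mathcal D_ju(w)|\le n^{-c}$, where $1\le j\le k$ and $u$ is such a product, of order at most $k-j$, applied to $u_0$. The function $u$ is symmetric. It is the contraction of a derivative tensor of $u_0$ with a unit tensor, so
$$\|\nabla^lu(x)\|_{\rm HS}\le\sqrt{(l+k)!}\qquad(l\ge0,\ x\in\mathbb R^K). \tag{14}$$

**Step 3: the partial derivatives are nearly one function.** Expand in a Taylor series at $w$, and use (14) with Minkowski's inequality. With suprema over complex $|x|,|y|\le3$,
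$$\sum_i\sup|\partial_iu(w+x\mathbf e_i)|^2+\sum_{i\ne l}\sup|\partial_i\partial_lu(w+x\mathbf e_i+y\mathbf e_l)|^2\le2\Big(\sum_{a\ge0}\frac{6^a\sqrt{(a+k+2)!}}{a!}\Big)^2=n^{o(1)}.$$
Suppose $\|\xi\|_\infty\le\log n$. Let $\psi_i(x)=\partial_iu(w+(x-w_i)\mathbf e_i)$ and $\psi=K^{-1}\sum_i\psi_i$.

By symmetry, $\psi_l(x)$ is $\partial_iu$ evaluated at $w$ with its $i$th coordinate replaced by $x$ and its $l$th by $w_i$. On $|x|\le2$, the difference $\psi_i-\psi_l$ is therefore bounded by the supremum of the mixed derivative above. Cauchy–Schwarz gives
$$\sup_{|x|\le2}|\psi|\le K^{-1/2}n^{o(1)},\qquad \sum_i\sup_{|x|\le2}|\psi_i-\psi|\le n^{o(1)}.$$
Consequently, for any $h\in\mathbb R^K$,
$$\begin{aligned}\mathcal D_ju(w)&=K^{-1/2}\sum_i\psi^{(j-1)}(w_i)+O(K^{-1/2}n^{o(1)}),\\ h\cdot\nabla u(w)&=\sum_ih_i\psi(w_i)+O(\|h\|_\infty n^{o(1)}).\end{aligned} \tag{15}$$

**Step 4: moment matching.** We choose $h_i=\sum_a\gamma_a(\xi)\chi_{e_a}(s_i)$ so that
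$$\sum_ih_iP(w_i)=K^{-1/2}\sum_iP^{(j-1)}(w_i)\quad\text{for all polynomials }P\text{ of degree}<k'. \tag{16}$$
Use the basis $(x/R_1)^l$, and divide by $\sum_i\chi_{e_a}(s_i)=Kn^{-o(1)}$.

By (i), the matrix of this linear system is within $k'/\nu$, entrywise, of a Vandermonde matrix. By (ii), the nodes of that matrix lie in $[-1,1]$ and are separated by at least $1/(2\log^3n)$. Lagrange's formula bounds the entries of its inverse by $(4\log^3n)^{k'}=\nu^{o(1)}$. Hence the system is invertible, and its inverse has norm $n^{o(1)}$.

The matrix entries have $\xi$-derivatives at most $k'$. The right side and its $\xi$-derivatives are at most $n^{o(1)}K^{-1/2}R_0^{-k}$. By the choice of $k$,
$$|\gamma|+|\nabla_\xi\gamma|\le n^{o(1)}K^{-\varepsilon/2}. \tag{17}$$

Apply (16) to the Taylor polynomial of $\psi$ at zero of degree $k'-1$. On $|x|\le R_1$, the remainder and its first $k$ derivatives are at most $n^{o(1)}K^{-1/2}R_1^{k'-k}\le n^{o(1)}K^{-2}$. Thus (15) gives
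$$\mathcal D_ju(w)=h\cdot\nabla u(w)+O(n^{-c})=\frac{2^{pH}}{c_0}\sum_a\gamma_a(\xi)\,\partial_{\xi_a}u(w)+O(n^{-c}).$$

Multiply by a Lipschitz cutoff that equals one on $\|\xi\|_\infty\le\log n-1$ and vanishes outside $\|\xi\|_\infty\le\log n$. By (14), this changes $\mathbb E\,\mathcal D_ju(w)$ by $O(n^{-1})$. Now integrate by parts in the Gaussian vector $\xi$. Since $|u|\le\sqrt{k!}$ and $2^{pH}=n^{o(1)}$, (17) bounds the result by $n^{-c}$. ∎

## S2 Proofs of the Theorems

We begin with Theorem 2, which supplies the pilot for Theorem 1.

### S2.1 Proof of Theorem 2

The function $M$ is entire of order at most two, and it is positive on $\mathbb R$. If it had no zeros, Hadamard's theorem would make $\log M$ quadratic, and $X_1$ would be Gaussian. So $z_0$ exists and is not real.

Suppose that all zeros $\pm z$ had equal multiplicities. Hadamard's theorem would give $M(z)/M(-z)=e^{P(z)}$, with $P$ odd and of degree at most two. Then $X_1$ would be symmetric about its mean. So $z_1$ exists in the asymmetric case.

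Write the right side of (3) as $\bar F(z)=M(\beta z)\Omega_n(z)$. Given $W$, the summands of $F$ are independent. Hence $\mathbb E|F-\bar F|^2\le C/n$ on compact sets. By Cauchy's formula, $F-\bar F$ and each of its derivatives are $O_P(n^{-1/2})$, uniformly on compact sets.

Since $W$ is continuous, $n^{-1}\sum_je^{zW_j}$ converges locally uniformly to $\Phi(z)=\int_{[0,1]^d}e^{zW(s)}ds$. By Lemma 5, almost surely and for large $n$, $\Omega_n$ is bounded away from zero on a neighborhood of the segments $\{tz_0,tz_1:|t|\le2/\beta_-\}$. It is also bounded there, with its derivatives. These bounds are random, but they are uniform in $\beta$ and $\tau$.

Since $\bar F(z_0/\beta)=0$, the first step of Algorithm 1 gives $\tilde t\le1/|\beta|$ with probability tending to one. It also gives $\min_\pm|M(\pm\beta\tilde tz_0)|=O_P(n^{-1/4})$. The function $M$ has no zero of modulus less than $|z_0|$, and its zeros have finite order. Hence $1/|\beta|-\tilde t=O_P(n^{-c})$.

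On the circle used in the second step, $|\bar F|$ is at least a random constant times a power of $1/\log n$. By Rouché's theorem, with probability tending to one the count equals the multiplicity of $\operatorname{sign}(\beta)z_1$ as a zero of $M$. After this step, $\tilde t=1/\beta+O_P(n^{-c})$.

Finally, $\bar F^{(m-1)}$ vanishes at $z_0/\beta$, where its derivative is $\beta^mM^{(m)}(z_0)\Omega_n(z_0/\beta)$. So $|\bar F^{(m-1)}(tz_0)|\ge c(W)|t-1/\beta|$ on the search interval, for some $c(W)>0$. That interval contains $1/\beta$. Minimality of $\hat t_0$ gives
$$c(W)\,|\hat t_0-1/\beta|\le2\sup|F^{(m-1)}-\bar F^{(m-1)}|=O_P(n^{-1/2}).\qquad∎$$

### S2.2 Proof of Theorem 1

**Part (a).** Take $\Pi_X=I_n$ and let $\Pi_S$ be uniform on $\mathcal P$. Given $X$, the density of $Y$ is $f(y-\beta X)$, with $f$ as in Proposition 2. Let $\mathcal J=\int\nabla f\nabla f^\top/f$. The joint densities $p_\beta$ of $(X,Y)$ satisfy
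$$\int(\sqrt{p_\beta}-\sqrt{p_{\beta'}})^2\le\frac{(\beta-\beta')^2}4\,\mathbb EX^\top\mathcal JX=\frac{(\beta-\beta')^2}4\Big\{\operatorname{Var}(X_1)J(f)+(\mathbb EX_1)^2\,\mathbf 1^\top\mathcal J\mathbf 1\Big\}.$$
By convexity and Lemma 1, $\mathbf 1^\top\mathcal J\mathbf 1\le\mathbf 1^\top\operatorname{Cov}(U)^{-1}\mathbf 1\le C$. By Proposition 2, the expression in braces is at most $C\mathcal I$.

Choose $|\beta-\beta'|=2c\,\mathcal I^{-1/2}$ with $c$ small. The two laws are then within total variation distance $1/3$. Any estimator errs by at least $c\,\mathcal I^{-1/2}$, with probability at least $1/3$, under one of them.

**Part (b).** Apply Proposition 3 with $\delta/4$. Merging blocks changes $\mathcal I$ by a factor bounded in terms of $\delta$.

The pilot has error $O_P(n^{-1/2})$. For integer exposure this is Theorem 2. For least squares it follows from the independence of $X$ and $U$. If $c_*/r<1$, then $\mathcal I\le C_\delta n$, so the pilot suffices.

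Otherwise, since $\Sigma_L\ge cL^{3-D}$ and $L^D\le K\le n$, at each stage
$$n\lambda^2\Sigma_L\ge cn\Lambda^2L^{1-D}\ge c\Lambda^2n^{1/D}.$$
Put $\Lambda_0=1$, and suppose that $|\hat t_{j-1}-t_*|\le C_\delta\Lambda_{j-1}^{-1}n^{-1/(2D)}$. For $j=1$ this holds with probability at least $1-\delta/4$.

Since $\Lambda_j/\Lambda_{j-1}\le n^{1/(3D)}$, the next search interval contains $t_*$ for large $n$. Proposition 3 then applies to $\hat t_j$ and gives the same bound at stage $j$. At stage three, $\lambda\ge c_*/R$ and $L=\lceil c_*R/r\rceil$, so $n\lambda^2\Sigma_L\ge c_\delta\mathcal I$. The total failure probability is at most $\delta$. ∎

### S2.3 Proof of Theorem 3

Merging blocks enlarges $\mathcal P$, and splitting them shrinks it. We may therefore assume that $(\log B)^2/\log n\to\Theta\in(0,\infty)$, with $\Theta>\Theta_*$ in (a) and $\Theta<\Theta_*$ in (b). Then
$$k_0:=\frac{\log K}{2\log(1/R_0)}=(1+o(1))\frac D{2\Theta}\log B. \tag{18}$$
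Put $v=\beta^2+\tau^2$, $\rho=\beta/\sqrt v$ and $G_i=\beta X_i+\epsilon_i$.

**Part (a).** Use (4) with $k=\lceil(1+\varepsilon)k_0\rceil$, where $\varepsilon>0$ satisfies $(1+\varepsilon)\Theta_*<\Theta$. Condition on $W$ and on the data in the blocks $b'$. Put $R_1=2R_0\log n$. By Gaussian tail bounds, with probability tending to one, every pair satisfies $\max_{i\in b}|W_i-\hat\mu|\le R_1$ and $|\hat v-v|\le R_1^2$.

The generating function gives
$$\mathrm{He}_k(Y_i-\hat\mu;\hat v)=\sum_{j=0}^k\binom kj\mathrm{He}_{k-j}(G_i;v)\,\mathrm{He}_j(W_i-\hat\mu;\hat v-v).$$
The last factor has modulus at most $(2kR_1)^j$. Only the term $j=0$ is correlated with $\mathrm{He}_k(X_i;1)$, and their covariance is $k!\beta^k$. Hence $T_b$ has conditional mean $\beta^k$.

For large $n$, the displayed variable has variance at most $2k!v^k$, and its mean has modulus at most $(2kR_1)^k\le K^{-1/2}$. Hypercontractivity and $9^k=o(K)$ bound the $L^4$ norms of the two sums in $T_b$ by $C\sqrt{Kk!}$ and $C\sqrt{Kk!v^k}$. Thus the conditional second moment of $T_b$ is at most $Cv^k$.

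The $T_b$ are conditionally independent, so their average is $\beta^k\{1+O_P(B^{-1/2}\rho^{-k})\}$. By (18), $B\rho^{2k}\ge B^{1-(1+\varepsilon)\Theta_*/\Theta-o(1)}\to\infty$, uniformly in the parameters.

**Part (b).** Take $(\beta_-,\tau_+)$ and a second, nearby parameter pair with the same $v$. We may choose this pair and $\varepsilon>0$ so that $(1-\varepsilon)D\log(1/\rho)>\Theta$ for both.

Let $\Pi_X,\Pi_S$ be independent and uniform. The data are then equivalent to the multisets $\mathcal X_b$ and $\mathcal Y_b$ of exposures and responses in each block. Let $\mathbb Q$ be the law that makes the exposures independent of the responses and keeps their marginal laws. It is the same for both parameter pairs.

Rescale so that $v=1$, and condition on the $\sigma$-field $\mathcal F$ of Proposition 4. We use an orthogonal expansion, as in the second-moment calculation of Bai and Hsing (2005). By Mehler's formula, $\mathbb E[\mathcal H_\alpha(X_b)\mid G,W,\mathcal F]=\rho^{|\alpha|}\mathcal H_\alpha(G_b)$. By Parseval's identity, the conditional chi-square divergence from $\mathbb Q$ in block $b$ is
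$$\chi_b^2=\sum_{|\alpha|\ge1}\rho^{2|\alpha|}\,\mathbb E\big[\mathbb E[\mathcal H_\alpha(G_b)\mid\mathcal Y_b,\mathcal F]^2\mid\mathcal F\big].$$

The integer $j$ has at most $e^{3\sqrt j}$ partitions. Take $k$ as in Proposition 4. On the event of that proposition, (18) gives
$$\chi_b^2\le n^{-c+o(1)}+\sum_{j>k}e^{3\sqrt j}\rho^{2j}\le n^{-c+o(1)}+B^{-(1-\varepsilon)D\log(1/\rho)/\Theta+o(1)}=o(1/B).$$
The blocks are conditionally independent, so the total divergence is $\prod_b(1+\chi_b^2)-1=o(1)$. Both laws of the data are thus within $o(1)$ of $\mathbb Q$ in total variation. They have different values of $\beta$, so no consistent estimator exists. ∎

### S2.4 Proof of Theorem 4

Reveal $\beta$, $\Pi_X$ and the vector $v=V^{(N)}$ from Proposition 2. The blocks are then independent. In one block we see $\tilde U_j=v_{\pi(j)}+\sigma_NZ_j$, with $\pi$ uniform.

Put $\gamma=2\sqrt{\log2K}$. Call a permutation *typical* if $|\tilde U_j-v_{\pi(j)}|\le\gamma\sigma_N$ for all $j$. The true permutation is typical with probability at least $1-1/(2K)$.

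Divide the line into bins of width $\sigma_N/\gamma$. Suppose that $\pi$ is typical and that $\tilde U_j,\tilde U_l$ share a bin. Exchanging $\pi(j)$ and $\pi(l)$ changes the log-likelihood by at most $\gamma^{-1}(2\gamma+\gamma^{-1})\le3$. Hence, for every site $i$,
$$\mathbb P(\pi(j)=i,\ \pi\text{ typical}\mid\tilde U,v)\le e^3\,\mathbb P(\pi(l)=i\mid\tilde U,v).$$
Summing over $l$ in the bin shows that the left side is at most $e^3$ divided by the number of points in that bin. Each occupied bin therefore contributes at most $e^3$ expected correct assignments under typical permutations.

If a typical permutation exists, at most $\gamma(\operatorname{osc}v/\sigma_N+2\gamma)+2$ bins are occupied. By (7), $\mathbb E\operatorname{osc}v/\sigma_N\le CK^{H/d}$. The expected number of correct assignments in the block is thus at most $C\gamma K^{H/d}$. Divide by $K$. ∎

## S3 Technical Lemmas

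**Lemma 1.** *For every smooth compactly supported $\chi$ and every $x\in\mathbb R^n$,*
$$\sum_{p\ge0}2^{-2pH}\sum_{a\in\mathbb Z^d}\Big(\sum_ix_i\chi(2^ps_i-a)\Big)^2\le C_\chi\operatorname{Var}\Big(\sum_ix_iW_i\Big).$$
*Consequently, (5) holds and $\mathbf 1^\top\operatorname{Cov}(U)^{-1}\mathbf 1\le C$. Moreover, if $\ell\le\sqrt d$ and every other site in the support of $x$ is at distance at least $\ell$ from $s_i$, then*
$$\operatorname{Var}\Big(\sum_jx_jW_j\Big)\ge cx_i^2\ell^{2H}. \tag{19}$$

Inequality (19) is the classical property of local nondeterminism (Berman, 1973; Pitt, 1978).

*Proof.* Put $\hat x(\xi)=\sum_ix_ie^{\mathrm i\xi\cdot s_i}$. The inner sums are the Fourier coefficients of the periodization of $\hat\chi(\xi)\hat x(2^p\xi)$. By Parseval and Cauchy–Schwarz, their squares sum to at most
$$C2^{-pd}\int|\hat\chi(2^{-p}\xi)|\,|\hat x(\xi)|^2\,d\xi.$$
Since $\hat\chi$ decays rapidly, $\sum_p2^{-p(2H+d)}|\hat\chi(2^{-p}\xi)|\le C(1+|\xi|)^{-2H-d}$. Assumption 1 now gives the inequality.

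For small $c_0$, the covariance of the layers in (5) is therefore dominated by that of $W$, and $V$ supplies the difference. Taking $\chi=1$ on the unit cube gives $(\mathbf 1^\top x)^2\le Cx^\top\operatorname{Cov}(U)x$, which is the second claim.

For (19), take $\chi$ as in (5) and the smallest $p$ with $2^{1-p}\sqrt d\le\ell$. Keep a single term with $\chi(2^ps_i-a)^2\ge2^{-d}$. ∎

**Lemma 2.** *Let $(g_i,h_i)$ be nonnegative random pairs with $g_i\le1$. Suppose each pair is independent of the collection of pairs outside a set $\mathcal N_i\ni i$ of size at most $C_0\mu$. Put $S=\sum_ig_i$ and $T=\sum_ih_i$. Then, with $C$ depending only on $C_0$,*
$$\mathbb E\big[T\mathbf 1\{S<\mathbb ES/2\}\big]\le\frac{C\mu\,\mathbb ET}{\mu+\mathbb ES},\qquad \mathbb E\frac T{\mu+S}\le\frac{C\,\mathbb ET}{\mu+\mathbb ES}.$$

*Proof.* The first bound is trivial if $\mathbb ES\le4C_0\mu$. Otherwise, $S^{(i)}=\sum_{l\notin\mathcal N_i}g_l$ has mean at least $3\mathbb ES/4$ and variance at most $C_0\mu\,\mathbb ES$. It is independent of $h_i$. By Chebyshev's inequality,
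$$\mathbb E\big[h_i\mathbf 1\{S<\mathbb ES/2\}\big]\le\mathbb Eh_i\;\mathbb P(S^{(i)}<\mathbb ES/2)\le16C_0\mu\,\mathbb Eh_i/\mathbb ES.$$
Sum over $i$. The second bound follows by splitting on the same event. ∎

**Lemma 3.** *Suppose that $L^D\le K$, and that $R_0|\omega|\ge c$ if $L\ge2$. Let $k_1+k_2+k_3=0$ be integers with $|k_a|\le L$, and let $\alpha_a\in\mathbb C$ satisfy $|\alpha_a|\le A$. Then*
$$\frac1{K^3}\sum_{j_1,j_2,j_3\in b}\Big|\mathbb E\exp\sum_{a=1}^3(\alpha_a+\mathrm i\omega k_a)U_{j_a}\Big|\le\frac{C_A}{(1+\max_a|k_a|)^D\,(1+\min_a|k_a|)^D}.$$

*Proof.* By the formula for Gaussian exponential moments, each term is at most
$$C_A\exp\Big\{-\tfrac14\operatorname{Var}\Big(\omega\sum_ak_aU_{j_a}\Big)\Big\}.$$
This settles the case $L=1$.

Let $x$ be the distance between the closest two of the three sites, and let $y$ be the distance from the third site to that pair. One member of the pair has $|k_a|\ge\frac12\max|k_a|$. By (19), the variance is at least
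$$c\omega^2\big(x^{2H}\max k_a^2+y^{2H}\min k_a^2\big).$$
For any site $s$ and $1\le k\le L$, comparison with an integral gives
$$\frac1K\sum_{j\in b}e^{-c\omega^2k^2|s-s_j|^{2H}}\le\frac1K+C(R_0|\omega|k)^{-D}\le Ck^{-D}.$$
For each of the three choices of closest pair, sum first over the third site and then over the pair. ∎

**Lemma 4.** *For all $\delta,A>0$ there are $\theta,\eta>0$ such that, if $|\operatorname{Re}\zeta|\le A$ and $|\zeta|\le\theta n^{H/d}$, then $\Phi_b(\zeta)=K^{-1}\sum_{j\in b}e^{\zeta W_j}$ satisfies*
$$\mathbb P\big(|\Phi_b(\zeta)|\le\eta(1+R_0|\zeta|)^{-D/2}\big)\le\delta.$$

*Proof.* We use the fact that a weighted average of numbers $e^z$ with $|z|\le1/2$ has modulus at least $1/3$.

First suppose $R_0|\zeta|\le\sqrt\theta$. By (7), $|\zeta|\operatorname{osc}_bW\le1/2$ with probability at least $1-C\sqrt\theta$. On that event, $|\Phi_b(\zeta)|\ge e^{-A|W_j|}/3$ for any fixed $j\in b$, and the claim follows.

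Now suppose $R_0|\zeta|>\sqrt\theta$. Use (6) with the smallest $p$ such that $|\zeta|2^{-pH}\le\theta$. Then $N_0<p\le N$, and the block has $\nu\asymp(R_0|\zeta|/\theta)^D\ge\theta^{-D/2}$ cells. Put $\gamma=c_0\zeta2^{-pH}$, so that $|\gamma|\asymp\theta$. Given $W^\circ$, the variable $\Phi_b(\zeta)$ is the sum of the independent terms
$$\Xi_e=K^{-1}\sum_{j\in e}\exp\{\zeta W_j^\circ+\gamma\chi_e(s_j)Z_e\}.$$

Call a cell good if $|\zeta|\operatorname{osc}_eW^\circ\le1/4$. By (7), there is $A_1=A_1(\delta)$ such that, with probability at least $1-\delta/4-C\theta$, half of the cells are good and $\max_j|W_j^\circ|\le A_1$. Work on this event. The constants below may depend on $A$ and $A_1$, but not on $\theta$.

Every cell satisfies $\mathbb E|\Xi_e-\mathbb E\Xi_e|^3\le C(\theta/\nu)^3$. For small $\theta$, every good cell satisfies
$$\operatorname{Var}(\Xi_e)^{1/2}\ge|\mathbb EZ_e\Xi_e|=\Big|\frac\gamma K\sum_{j\in e}\chi_e(s_j)\,e^{\zeta W_j^\circ+\gamma^2\chi_e(s_j)^2/2}\Big|\ge\frac{c\theta}\nu.$$
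So the real or the imaginary part of $\Phi_b(\zeta)$ has conditional variance at least $c\theta^2/\nu$. The Berry–Esseen inequality gives
$$\mathbb P\big(|\Phi_b(\zeta)|\le x\mid W^\circ\big)\le C\big(x\sqrt\nu/\theta+\nu^{-1/2}\big).$$
Choose $\theta$ small, and then choose $\eta$ small. ∎

**Lemma 5.** *Fix $z\notin\mathbb R$ and let $\Phi(\zeta)=\int_{[0,1]^d}e^{\zeta W(s)}ds$. Almost surely, $\Phi(tz)\ne0$ for every real $t$.*

*Proof.* Write the Karhunen–Loève expansion as $W=\sum_jZ_j\varphi_j$. The $\varphi_j$ are continuous. They span a dense subspace of $L^2([0,1]^d)$, because the spectral density is positive.

Suppose $\Phi(tz)=0$. Then $t\ne0$, and the derivative of $\Phi(tz)$ with respect to $Z_j$ is $tz\int\varphi_je^{tzW}$. If all these derivatives lay on one real line through the origin, then so would all values of $e^{tzW(s)}$. By continuity, $W$ would be constant, which has probability zero. So, almost surely, at every such zero some pair $(Z_j,Z_k)$ has a nonsingular Jacobian.

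Fix $(j,k)$ and condition on the other coefficients. By the implicit function theorem, the zeros $(t,Z_j,Z_k)$ with nonsingular Jacobian form a countable union of smooth curves. Their projection onto the $(Z_j,Z_k)$-plane has Lebesgue measure zero. Take a union over the pairs $(j,k)$. ∎

## S4 Known Technical Results

- **Convexity.** The Fisher information matrix of a mixture of location families is at most the mixture of their information matrices.
- **Dudley's bound.** A centered Gaussian field with $\mathbb E(W(s)-W(s'))^2\le C|s-s'|^{2H}$ has a continuous version satisfying (7).
- **Hadamard's theorem.** An entire function of order at most two, with value one at the origin, is the canonical product over its zeros times the exponential of a polynomial of degree at most two.
- **Berry–Esseen inequality.** For independent centered real variables $\xi_i$ with total variance $\sigma^2$, the Kolmogorov distance from $\sum_i\xi_i/\sigma$ to $\mathcal N(0,1)$ is at most $\sigma^{-3}\sum_i\mathbb E|\xi_i|^3$.
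- **Hypercontractivity.** A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_4\le3^{k/2}\|P\|_2$.
- **Mehler's formula.** If $(X,G)$ is standard bivariate normal with correlation $\rho$, then $\mathbb E[\mathrm{He}_k(X;1)\mid G]=\rho^k\,\mathrm{He}_k(G;1)$.
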